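\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\underline{a}}
\newcommand{\ua}{\overline{a}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}

\title{Queue-Threshold Sleeping for $M$ Pooled Servers with MMPP Traffic: An $O(\log M)$ Optimality Gap at Bounded Phase-Transition Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queue thresholds are the standard rule for putting servers to sleep. We ask how much this rule can lose when traffic is bursty. In our model, $M$ servers pool their capacity on an infinite-buffer queue of exponential jobs, with linear delay, running and start-up costs. Jobs arrive according to a Markov-modulated Poisson process (MMPP) whose phase is observed. We prove that some threshold policy is within $O(\log M)$ of the optimal discounted cost. With the service rate normalized to one, the constant depends only on the cost parameters, the discount rate and the largest total rate of leaving a phase. It does not depend on the arrival rates, the number of phases or the initial state. For an unlimited pool and irreducible phases, the long-run average gap is at most logarithmic in the mean load. With no bound on the phase-transition rates, the discounted gap is $O(\sqrt M)$, and this order is attained for an explicit choice of parameters. Hence, contrary to an earlier claim, thresholds are not always exactly optimal.
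\end{abstract}

\section{Introduction}
Base stations and data-center servers draw much of their peak power even when they have nothing to do. Putting them to sleep lowers the \emph{energy consumption}, but it increases the \emph{delay}, and every restart costs energy. The usual compromise is hysteresis: a server wakes when the queue passes one threshold and sleeps when the queue falls below a lower one.

A designer needs to know whether this simple class of policies remains adequate when traffic is \emph{bursty} and servers are many. Two scales are relevant. When the load grows in proportion to the number of servers $M$, the cost is of order $M$, and the random fluctuations of arrivals and services are of order $\sqrt M$. We show that, at bounded phase-transition rates, the loss from using thresholds is far below both scales.

\subsection{Related Work and Main Contributions}
Hysteretic control with Poisson arrivals is studied by Lu and Serfozo \cite{lu}, Hipp and Holzbaur \cite{hipp}, and Kitaev and Serfozo \cite{kitaev}. For MMPP arrivals without switching costs, Kumar \emph{et al.} \cite{kumar} prove that an optimal service rate is monotone in the queue length. Leng \emph{et al.} \cite{leng} conjecture a threshold structure for one sleeping server with on--off traffic. Carlsson and Eager \cite{carlsson} compare simple and optimal server allocation numerically under Poisson arrivals.

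Our starting point is the letter of Jiang \emph{et al.} \cite{jiang}, which formulates the multi-server MMPP problem and asserts that thresholds are exactly optimal. Its induction has a gap: the departure term in \cite[Eq.~(17)]{jiang} is nonnegative under the induction hypotheses, whereas the argument treats it as nonpositive. We study the continuous-time, infinite-buffer version of that model and obtain two results.
\begin{itemize}
\item Thresholds lose $O(\log M)$ in discounted cost, uniformly over all MMPPs whose rates of leaving a phase obey a given bound (Theorem~\ref{thm1}). The phases may mix underload, critical load and overload in any way. For an unlimited pool and irreducible phases, a corresponding bound holds for the average cost.
\item Over all MMPPs the discounted loss is $O(\sqrt M)$, and for explicit cost parameters the worst case is $\Theta(\sqrt M)$ (Theorem~\ref{thm2}). Thus exact optimality fails, and the restriction in Theorem~\ref{thm1} cannot be dropped.
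\end{itemize}

The closest guarantees that we know concern other control problems. Ata and Gurvich \cite{ata} obtain a logarithmic gap for multiclass scheduling in the Halfin--Whitt regime, without modulation or switching costs. Arapostathis \emph{et al.} \cite{ari} prove diffusion-scale optimality for modulated scheduling. Braverman \emph{et al.} \cite{brav} bound optimality gaps by comparing generators, given smoothness of an approximating value function.

We also compare generators, but we need no smoothness. Two other ingredients are borrowed. The two-curve solution of our convex relaxation goes back to the production smoothing models of Beckmann \cite{beckmann} and Sobel \cite{sobel}, and giving the controller extra information is a standard source of lower bounds \cite{brown}. The main new step is to charge the approximation error to start-ups, with weights that form a harmonic sum, and to cancel this charge by comparison with a system that has $O(\log M)$ more servers active.

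\section{System Model and Problem Formulation}
There are $M\in\{1,2,\dots\}\cup\{\infty\}$ servers and one queue with an infinite buffer. The MMPP has finitely many phases. In phase $s$, jobs arrive at rate $\lambda_s\ge0$ and the phase jumps to $s'$ at rate $\sigma_{ss'}$. Put $\sigma=\max_s\sum_{s'\ne s}\sigma_{ss'}$. As in \cite{jiang}, capacity is pooled: with $a$ active servers, a nonempty queue releases jobs at rate $a\mu$. We choose the time unit so that $\mu=1$.

The state $(s,q,w)$ consists of the phase, the queue length and the number of active servers, and $(S_t,Q_t,W_t)$ is its value at time $t$. While $a$ servers are active, the generator is
\begin{equation}
\cT_a f(s,q)=\lambda_s[f(s,q+1)-f(s,q)]+a[f(s,(q-1)^+)-f(s,q)]+\cR f(s,q),
\end{equation}
where $\cR f(s,q)=\sum_{s'\neq s}\sigma_{ss'}[f(s',q)-f(s,q)]$. These operators hold any third argument of $f$ fixed.

A policy $\pi$ chooses the integer $W_t\le M$ from the observed history of the state, possibly at random. Let $\omega>0$ be the delay weight, $c>0$ the power of an active server, $K>0$ the start-up energy and $\alpha>0$ the discount rate. The cost is
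\begin{equation}
J^\pi(s,q,w)=\E\int_{[0,\infty)}e^{-\alpha t}\left[(\omega Q_t+cW_t)\,dt+K\,dW_t^+\right],
\end{equation}
where $dW^+$ counts start-ups and $dW^-$ will count shutdowns. Define $V=\inf_\pi J^\pi$ and
\begin{equation}
\Gap(\pi)=\alpha\sup_{s,q,w}\,[J^\pi(s,q,w)-V(s,q,w)],
\end{equation}
which is a cost per unit time. We write $\bar J^\pi$ for the long-run average expected cost, defined with an upper limit, and $\bar V=\inf_\pi\bar J^\pi$.

A \emph{threshold policy} is given by functions $l_s(q)\le u_s(q)$ with values in $\{0,\dots,M\}$, both nondecreasing in $q$. If $M=\infty$, then $u_s$ may be infinite. At time zero and after each arrival, departure or phase change, the policy sets
\begin{equation}\label{rule}
W\leftarrow\min\{\max\{W,l_S(Q)\},u_S(Q)\}.
\end{equation}
Equivalently, each server has one turn-on and one turn-off queue threshold in each phase.

\section{Near-Optimal Policy Structure}

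\begin{theorem}\label{thm1}
\begin{enumerate}[(a)]
\item If $M<\infty$, there is a threshold policy $\pi$ with
\[
\Gap(\pi)\le C\log(1+M),
\]
where $C$ depends only on $\omega,c,K,\alpha$ and $\sigma$.
\item Suppose that $M=\infty$, the phase process is irreducible and the mean arrival rate is $\bar\lambda$. There is a threshold policy $\pi$ such that, from every initial state,
\[
\bar J^\pi\le\bar V+C\log(2+\bar\lambda),
\]
where $C$ depends only on $\omega,c,K$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We take the thresholds from a relaxed problem in which the controller sees the unfinished work $x$ and may activate fractions of a server. Let $P=\omega/\alpha$ if $M<\infty$, and $P=\omega+c+K$ if $M=\infty$. Let $\xi$ be a unit exponential variable. For Lipschitz $f$,
\begin{equation}\label{expo}
\E f(x+\xi)-f(x)=\E f'(x+\xi).
\end{equation}
Lemma~\ref{lm2} (Appendix) provides a function $U(s,x,a)\ge0$ of real $x\ge0$ and $a\in[0,M]$, and nondecreasing curves $\la_s(x)\le\ua_s(x)$, with the following properties.
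\begin{enumerate}[(i)]
\item $U$ is convex in $(x,a)$, and it is nondecreasing and $P$-Lipschitz in $x$. It is submodular, i.e., its increments in $x$ are nonincreasing in $a$. For $a\le a'$, we have $0\le U(s,x,a)-U(s,x,a')\le K(a'-a)$.
\item $U(s,x,\cdot)$ has slope $-K$ below $\la_s(x)$ and is constant above $\ua_s(x)$.
\item Let $p$ be the right derivative of $U$ in $x$, let $\bar p(s,x,a)=\E p(s,x+\xi,a)$, and put
\[
Z=\omega x+ca+\lambda_s\bar p-ap\,\mathbf 1(x>0)+\cR U-\alpha U .
\]
For every $s$ and $a$, at $x=0$ and at almost every $x>0$,
\begin{equation}\label{Zb}
\begin{gathered}
0\le Z(s,x,a)\le P(\la_s(x)-a)^++c(a-\ua_s(x))^+,\\
Z(s,x,a)-Z(s,x,a+1)\le P\quad\text{if }a+1\le M.
\end{gathered}
\end{equation}
\end{enumerate}
Let $\pi$ be the threshold policy with
\begin{equation}\label{pol}
l_s(q)=\lfloor\la_s(q)\rfloor,\qquad u_s(q)=\lceil\ua_s(q)\rceil .
\end{equation}
By (ii), each start-up of $\pi$ lowers $U$ by exactly $K$, and its shutdowns leave $U$ unchanged. The functions below have at most linear growth, as does $l_s(q)\le U(s,q,0)/K$. This justifies our uses of Dynkin's formula.

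\textbf{Step 1: A lower bound.} Let $Y_q$ be a sum of $q$ independent unit exponentials, and put $\Phi(s,q,a)=\E U(s,Y_q,a)$. By \eqref{expo}, $\Phi(s,q,a)-\Phi(s,q-1,a)=\E p(s,Y_q,a)$ for $q\ge1$. Hence, for every real $a\in[0,M]$,
\begin{equation}\label{sub}
\omega q+ca+(\cT_a-\alpha)\Phi(s,q,a)=\E Z(s,Y_q,a)\ge0 .
\end{equation}
A start-up lowers $\Phi$ by at most $K$, and a shutdown does not lower it. Dynkin's formula, Jensen's inequality and (i) therefore give
\begin{equation}\label{low}
U\le\Phi\le V,\qquad \Phi\le U+P\sqrt q .
\end{equation}

\textbf{Step 2: The error of the relaxation.} Fix a state with $l_s(q)\le a\le u_s(q)$, and omit $s$ and $a$ from the notation. Put
\[
\mathcal E=\omega q+ca+(\cT_a-\alpha)U,\qquad b=(\lambda-a)^+ .
\]
If $q=0$, Jensen's inequality gives $\mathcal E\le Z(0)\le P+c$.

Let $q\ge1$, $D=\bar p(q)-\bar p(q-1)$ and $\bar Z=\int_{q-1}^qZ$. The function $g=\omega x+ca+\cR U-\alpha U$ is Lipschitz in $x$ with constant $C_0=\omega+(\sigma+\alpha)P$. Put $y=\bar p-p$, so that $y=\bar p'$ almost everywhere. Since $p$ is nondecreasing,
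\begin{equation}\label{yy}
0\le y(x+t)\le e^ty(x)\qquad(t\ge0).
\end{equation}
Substituting $ap=g+\lambda\bar p-Z$ into $\mathcal E=g(q)+\lambda\int_q^{q+1}p-a\int_{q-1}^qp$ gives $\mathcal E\le C_0/2+\bar Z+\lambda I$, where
\[
I=\int_q^{q+1}p-\int_{q-1}^q\bar p=\int_0^1t\,[y(q-1+t)-y(q+t)]\,dt .
\]
If $a<\lambda/2$, then $\lambda I\le\lambda D\le2bD$. If $a\ge\lambda/2$, we use $ay=Z-g+(a-\lambda)\bar p$. Together with $Z\ge0$, \eqref{yy} and $\int_0^1te^t\,dt=1$, it yields
\[
aI\le\bar Z+\frac{C_0}{2}+b\int_0^1t\,[\bar p(q+t)-\bar p(q-1+t)]\,dt\le\bar Z+\frac{C_0}{2}+bD .
\]
In both cases, $\lambda I\le2\bar Z+C_0+2bD$. By \eqref{Zb} and monotonicity of the curves, $\bar Z\le P+c+c(a-u(q-1))^+$. Therefore
\begin{equation}\label{err}
\mathcal E\le2C_0+3(P+c)+\left[3c\,(a-u(q-1))^++2bD\right]\mathbf 1(q\ge1).
\end{equation}

\textbf{Step 3: Charging the error to start-ups.} The two terms in brackets need not be bounded, so we cancel them by modifying $U$. Put
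\[
A=P+c+(\sigma+\alpha)K,\qquad\beta=\max\{1,\,2(2A+4P+3c)/K\}.
\]
For integers $a<\lambda_s$, let $r=a/\lambda_s$ and $b=\lambda_s-a$, and define
\begin{equation}\label{psi}
\chi(s,q,a)=\sum_{j=0}^{q-1}(1-r)r^j\,\bar p(s,q-1-j,a),\qquad\psi=\frac{b}{b+\beta}\,\chi .
\end{equation}
Set $\psi=0$ for $a\ge\lambda_s$. Then $0\le\psi\le P$. Define
\[
F_1=U-2\psi+3c\log(a+\beta).
\]

The two corrections work as follows. From $\lambda\chi(q+1)-a\chi(q)=b\bar p(q)$, arrivals and departures at fixed $a$ give $\psi$ the drift $b^2D/(b+\beta)\ge bD-\beta P$ when $q\ge1$. This drift is nonnegative when $q=0$. Phase changes contribute at least $-\sigma P$.

A departure occurs at rate $a$ and triggers $n=(a-u(q-1))^+$ shutdowns. These lower $\log(a+\beta)$ at a rate of at least $an/(a+\beta)\ge n-\beta$.

By Lemma~\ref{lm3} (Appendix), shutdowns never increase $-2\psi$. The same lemma shows that raising the number of servers from $j$ to $j+1$ in phase $s$ increases $F_1-U$ by at most
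\begin{equation}\label{eps}
\varepsilon_s(j)=\frac{(2A+4P)\,\mathbf 1(j<\lambda_s)}{(\lambda_s-j)^++\beta}+\frac{3c}{j+\beta}\le\frac K2 .
\end{equation}

Let $\cG$ be the generator of the state under $\pi$, including the updates \eqref{rule}. For weights $\phi_s(j)$, let $\langle\phi\rangle$ be the rate at which $\pi$ accrues charge in the current state if each start-up $j\to j+1$ is charged $\phi_{s'}(j)$. Here $s'$ is the phase after the triggering event. The cost rate of $\pi$ is then $k=\omega q+ca+\langle K\rangle$. Combining the preceding estimates with \eqref{err} gives
\begin{equation}\label{F1}
k+\cG F_1\le\alpha U+C_1+\langle\varepsilon\rangle,
\end{equation}
where $C_1=2C_0+3(P+c)+3c\beta+2(\beta+\sigma)P$.

\textbf{Step 4: Cancelling the charge.} A system that keeps one more server active than $\pi$ whenever $W\le j$ avoids all start-ups $j\to j+1$. We use a weighted version of this observation. Fix $\eta\in[0,1/4]$ and put
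\[
\gamma_s(j)=\left(\frac{2\varepsilon_s(j)}K-\eta\right)^+\in[0,1],\qquad
L=\max_s\sum_{j<M}\gamma_s(j),\qquad
\hat a_s(a)=a+\sum_{a\le j<M}\gamma_s(j).
\]
The sums are harmonic. Hence $L\le C\log(1+M)$ if $M<\infty$, and $L\le C\log(1/\eta)$ if $\eta>0$. Moreover,
\[
a\le\hat a_s(a)\le\min\{M,a+L\},\qquad \hat a_s(j+1)-\hat a_s(j)=1-\gamma_s(j).
\]

Let $F_2(s,q,a)=\Phi(s,q,\hat a_s(a))$, so that $F_2\ge U-KL$. Shutdowns do not lower $F_2$, and a start-up $j\to j+1$ lowers it by at most $K(1-\gamma_s(j))$. Replacing $\hat a_s$ by $\hat a_{s'}$ at a phase change lowers it by at most $KL$. Finally, $\cT_a\Phi\ge\cT_{\hat a}\Phi$, because $\Phi$ is nondecreasing in $q$. Thus \eqref{sub}, applied at $\hat a$, yields
\begin{equation}\label{F2}
k+\cG F_2\ge\alpha F_2-(c+\sigma K)L+\langle K\gamma\rangle .
\end{equation}
Put $F=2F_1-F_2$. Subtract \eqref{F2} from twice \eqref{F1}, and use $\langle2\varepsilon-K\gamma\rangle\le\langle\eta K\rangle\le\eta k$. We obtain
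\begin{equation}\label{key}
(1-\eta)k+\cG F\le\alpha(2U-F_2)+2C_1+(c+\sigma K)L .
\end{equation}

\textbf{Step 5: Proof of (a).} Take $\eta=0$. We have
\[
2U-F_2\le F+4P,\qquad F\le U+KL+6c\log(M+\beta).
\]
The start-up cost at time zero equals the resulting decrease of $U$. Applying Dynkin's formula to \eqref{key} therefore gives, from every initial state,
\[
\alpha(J^\pi-U)\le2C_1+4\alpha P+\big(c+(\sigma+\alpha)K\big)L+6\alpha c\log(M+\beta).
\]
Since $U\le V$, this proves (a).

\textbf{Step 6: Proof of (b).} Now $P$ does not depend on $\alpha$, so all constants are bounded uniformly for $\alpha\le1$. The policy $W=Q$ has average cost $P\bar\lambda$. It also reaches any given state $(s,0,0)$ in finite expected time and cost. Starting from a larger queue cannot lower the optimal cost, and the initial number of servers can be changed at finite cost. Hence $\bar V$ is independent of the initial state, and $\bar V\le P\bar\lambda$.

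The Abelian inequality for nonnegative costs gives $\limsup_{\alpha\downarrow0}\alpha V(s,0,0)\le\bar V$. Take $\eta=1/(4+\bar\lambda)$, and choose $\alpha\le1$ so small that $\alpha P\le\eta\omega$ and $\alpha V(s,0,0)\le\bar V+1$ for all $s$. Since $2U-F_2\le V(s,0,0)+Pq+KL$ and $\omega q\le k$, inequality \eqref{key} becomes
\[
(1-2\eta)k+\cG F\le\bar V+C\log(4+\bar\lambda).
\]
By \eqref{low}, $F\ge-P\sqrt q-4P$, while $\E\sqrt{Q_t}=O(\sqrt t)$. Integrating over $[0,t]$, dividing by $t$ and letting $t\to\infty$ gives
\[
\bar J^\pi\le(1+4\eta)\big(\bar V+C\log(4+\bar\lambda)\big).
\]
As $\eta\bar V\le P$, this proves (b).
\end{IEEEproof}

\section{Worst-Case Results}
A rapidly changing phase can act as a precise countdown to a burst. The controller can then clear its backlog quickly, or stretch the backlog until the burst so as to avoid a restart. Stretching $q$ jobs carries a timing risk of order $\sqrt q$, which is smaller per job when $q$ is larger. A longer queue may therefore call for \emph{fewer} servers.

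\begin{theorem}\label{thm2}
Let $M<\infty$.
\begin{enumerate}[(a)]
\item For every MMPP, some threshold policy has $\Gap(\pi)\le c+\omega/\alpha+4\omega\sqrt{2M/\alpha}$.
\item Let $\alpha=1$, $\omega=3$, $c=2$ and $K=1/2$. There is $\delta>0$ such that, for all large $M$, some MMPP makes $\Gap(\pi)\ge\delta\sqrt M$ for every threshold policy $\pi$. This MMPP has $\sigma=M^6$, arrival rates in $\{0,2M\}$ and an absorbing phase.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
Apply Lemma~\ref{lm1} (Appendix) with $\nu=a_0=M$, and with $m_s$ putting mass $\lambda_s$ at $+1$ and mass $M$ at $-1$. By convexity and monotonicity of the resulting function $U$,
\[
(\cT_a-\cA_a)U=(M-a)[U(q)-U((q-1)^+)]-M[U(q+1-a/M)-U(q)]\le0 .
\]
Hence, by \eqref{Zb}, the policy \eqref{pol} satisfies $\alpha(J^\pi-U)\le c+\omega/\alpha$.

Now take any policy for the actual queue. Generate its potential departures by keeping each tick of a rate-$M$ Poisson clock with probability $W/M$. Drive the process $X$ of Lemma~\ref{lm1} by the same $W$, the same arrivals and the same clock, and by an independent clock for the jumps of size $1-W/M$.

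Before reflection at zero, $X$ and $Q$ differ by a martingale whose variance at time $t$ is at most $2Mt$. The reflection map is $2$-Lipschitz in the supremum norm, so Doob's inequality gives $\E|X_t-Q_t|\le4\sqrt{2Mt}$. Since $U$ is at most the cost of this control of $X$, we get $\alpha(U-V)\le4\omega\sqrt{2M/\alpha}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Here $C$ and $\delta$ are positive absolute constants that may change from line to line. Put
\[
h(\theta)=3-e^\theta,\qquad G(\theta)=1+(\theta-1)e^\theta,
\]
so that $h'=h-\omega$ and $G'=G-h+c=\theta e^\theta$. The equation $G=K$ has roots $-\tau\in(-2,-1)$ and $T\in(1/2,1)$. On $[-\tau,T]$,
\begin{equation}\label{Gb}
G(\theta)\ge\delta\theta^2,\qquad K-G(\theta)\ge\delta(\theta+\tau)(T-\theta),\qquad h(\theta)\ge\delta .
\end{equation}

\textbf{Step 1: The traffic and a cost identity.} Let $n=M^6$. The phases are the numbers $\theta=T-j/n$ in $[-\tau,T]$, with $j$ an integer. A phase $\theta<T$ has no arrivals and jumps to $\theta+1/n$ at rate $n$. Phase $T$ is absorbing and has arrival rate $2M$. All initial queues will be at most $M$.

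Until absorption, $\theta_t-\theta_0-t$ and $\int W(d\theta-dt)$ are martingales with variances $O(M^{-6})$ and $O(M^{-4})$. Outside an event of probability $O(M^{-4})$, their absolute values stay below $1/M$ and $1$, respectively. Pathwise estimates below are made outside this event, which contributes $o(1)$ to the expected queue lengths, workloads and terminal values involved.

For $d\ge0$, define
\[
\Lambda_d(\theta,q,w)=h(\theta-d)q-G(\theta-d)w+\tfrac{11}2M(1+1/n)^{-n(T-\theta)} .
\]
Start in a phase $\theta_0\ge-\tau+d$, and let $\zeta$ be the time at which a given later phase is entered. The state at that time is taken before any switching. Dynkin's formula and the equations for $h$ and $G$ give, for every policy,
\begin{equation}\label{id}
\E\left[\text{cost before }\zeta+e^{-\zeta}\Lambda_d(\theta_\zeta,Q_\zeta,W_\zeta)\right]=\Lambda_d(\theta_0,q,w)+\E\,\Xi+O(M/n),
\end{equation}
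where
\[
\Xi=\int_{[0,\zeta)}e^{-t}\left[(K-G)\,dW^++G\,dW^-+hW\mathbf 1(Q=0)\,dt\right]\ge0,
\]
and $G$ and $h$ are evaluated at $\theta_t-d$.

In phase $T$, the same calculation with the function $3q-Kw+11M/2$ leaves the running term $(M-W)/2+3W\mathbf 1(Q=0)$ and a nonnegative shutdown term. With $W=M$, the expected total time at $Q=0$ is at most $1/M$. Hence
\begin{equation}\label{term}
V(T,q,w)=\Lambda_0(T,q,w)+e^Tq+O(1).
\end{equation}

\textbf{Step 2: The cost of stretching a backlog.} Let $v$ be the phase nearest to $M^{-1/10}$, and put $f_d(q,w)=V(v,q,w)-\Lambda_d(v,q,w)$ for $q,w\le M$. We claim that
\begin{align}
|q-(T-v)w|&\le CM^{1/5}\big(f_0(q,w)+C\big),\label{c1}\\
f_0(q,w)&\ge\delta\sqrt q-CM^{1/5},\label{c2}\\
f_0\big(q,\lceil q/(T-v)\rceil\big)&\le C(1+\sqrt q)\qquad(q\le M/3).\label{c3}
\end{align}

Give the jobs independent unit exponential sizes, hidden from the policy, and serve them in order at speed $W$. Let $X_\theta$, $Q_\theta$ and $W_\theta$ be the remaining work, the queue length and the number of active servers on entering phase $\theta$. Given the observations, $X_\theta$ is a sum of $Q_\theta$ unit exponentials.

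Take a policy within $1$ of optimal from $(v,q,w)$, run it to phase $T$, and put $\Xi'=\Xi+X_T+1$. By \eqref{id} and \eqref{term}, $\E\,\Xi'\le C(f_0(q,w)+C)$. Conservation of work gives
\[
X_\theta-(T-\theta)W_\theta=\int_{[\theta,T)}(T-\theta')\,dW+X_T-\{\text{unused service after }\theta\}+O(1).
\]
By \eqref{Gb}, it follows that
\begin{equation}\label{work}
|X_\theta-(T-\theta)W_\theta|\le C\,\Xi'/\theta^2\qquad(\theta\ge v).
\end{equation}
Taking expectations at $\theta=v$ proves \eqref{c1}.

Next let $\bar\theta$ be the phase nearest to $T/2$. A sum of $j$ unit exponentials has mean distance at least $\delta\sqrt j$ from every constant. So \eqref{work} gives $\E\sqrt{Q_{\bar\theta}}\le C\,\E\,\Xi'$. There are at most $C\Xi'/v^2$ shutdowns, and therefore
\[
X_v\le X_{\bar\theta}+W_{\bar\theta}+C\,\Xi'/v^2\le CX_{\bar\theta}+C\,\Xi'/v^2 .
\]
Taking square roots and then expectations,
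\[
\delta\sqrt q\le C\,\E\,\Xi'+C\sqrt{\E\,\Xi'}/v\le C\,\E\,\Xi'+C/v^2,
\]
which proves \eqref{c2}. For \eqref{c3}, keep $W$ constant until phase $T$. The unused service and the leftover work then have mean $O(1+\sqrt q)$.

\textbf{Step 3: Choice of the initial states.} Let
\[
\rho(z)=\min\left\{\frac{f_0(q,w)+M^{1/4}}{q}:\ 1\le q\le z,\ 0\le w\le M\right\}.
\]
By \eqref{c2} and \eqref{c3}, $\delta/\sqrt z\le\rho(z)\le C/\sqrt z$ for $M^{3/4}\le z\le M/3$. Since $0.96\sqrt{1.1}>1$, one of a bounded number of points $z=1.1^{-i}M/10$, $i\ge0$, satisfies $\rho(1.1z)\le0.96\rho(z)$. Fix this $z\in[\delta M,M/10]$ and put $d=0.98\rho(z)$, which is of order $M^{-1/2}$.

Because $v\to0$, we have $f_d(q,w)=f_0(q,w)-dq+o(\sqrt M)$ uniformly. Consequently,
\begin{equation}\label{fd}
f_d\ge-C\sqrt M,\qquad f_d(q,w)\ge\delta q/\sqrt M-o(\sqrt M)\quad\text{for }q\le z .
\end{equation}
On the other hand, a pair $(q^*,w^*)$ attaining $\rho(1.1z)$ satisfies $z<q^*\le1.1z$ and $f_d(q^*,w^*)\le-\delta\sqrt M$. By \eqref{c1}, $q^*=Tw^*+o(M)$.

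Let $\theta_0$ be the first phase not below $-\tau+d$, and put
\[
\kappa=\frac{T}{\tau+T}>\frac15,\qquad q_1=\lfloor0.95z/\kappa\rfloor,\qquad q_2=\lfloor1.15z/\kappa\rfloor .
\]
We use the initial states $(\theta_0,q_i,0)$, $i=1,2$. From now on, $\zeta$ is the time of entering phase $v$. By \eqref{id}, every policy satisfies
\begin{equation}\label{red}
J^\pi(\theta_0,q_i,0)-\Lambda_d(\theta_0,q_i,0)\ge\E\left[\Xi+e^{-\zeta}f_d(Q_\zeta,W_\zeta)\right]+o(1),
\end{equation}
with equality up to $o(1)$ if it continues optimally after $\zeta$.

\textbf{Step 4: Two good policies.} Let $(q',w')=(0,0)$ for $i=1$, and $(q',w')=(q^*,w^*)$ for $i=2$. Start $a=\lceil(q_i-q'-vw')/\tau\rceil$ servers. In both cases $a\le M$ and $a-w'\ge\delta M$. Reduce the number to $w'$ as soon as $Q-q'-(v-\theta)w'\le0$.

The last quantity starts at $\tau(a-w')+O(\sqrt M)$. Until the reduction, it has drift $-(a-w')$ and a martingale part of variance $O(M)$. So the phase of the reduction, truncated at $v$, has second moment $O(1/M)$. It follows that
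\[
\E\,\Xi=O(1),\qquad \E|Q_\zeta-q'|+\E|W_\zeta-w'|=O\big(\sqrt{Mv}+v^{-2}\big)=o(\sqrt M).
\]
Using one control from two initial states shows that $V$ is $3$-Lipschitz in $q$ and $K$-Lipschitz in $w$. Hence the infimum of the left side of \eqref{red} is at most $o(\sqrt M)$ for $i=1$, and at most $-\delta\sqrt M$ for $i=2$.

\textbf{Step 5: No threshold policy matches both.} Suppose that, along a sequence $M\to\infty$, there are threshold policies with gap $o(\sqrt M)$. By \eqref{fd}, \eqref{red} and Step 4, both $\E\,\Xi$ and $\E f_0(Q_\zeta,W_\zeta)$ are $O(\sqrt M)$ from either initial state.

Let $t_1=(q_2-q_1)/(2M)\in[\delta,1/10]$, and let $a_i$ be the number of active servers at time $t_1$ in system $i$. Below, $o(M)$ is meant in probability. By \eqref{Gb}, the start-ups between times $v$ and $\zeta$, the shutdowns before phase $-v$, and the unused service before $\zeta$ are all $o(M)$. Therefore
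\[
Q_\zeta=q_i-\tau a_i+o(M),\qquad W_\zeta\le a_i+o(M).
\]
Also $Q_\zeta=TW_\zeta+o(M)$ by \eqref{c1}. Hence $Q_\zeta\le\kappa q_i+o(M)$.

For $i=1$, this gives $Q_\zeta\le z$ with probability tending to one. Since $\E f_d(Q_\zeta,W_\zeta)\le o(\sqrt M)$, \eqref{fd} forces $Q_\zeta=o(M)$. Thus $\tau a_1=q_1+o(M)$.

For $i=2$, we have $\E f_d(Q_\zeta,W_\zeta)\le-\delta\sqrt M$. By \eqref{fd}, $Q_\zeta>z$ with probability bounded away from zero. On that event,
\[
\tau a_2\le q_2-z+o(M)\le q_1-(1-0.2/\kappa)z+o(M).
\]
So, under any coupling, $a_2<a_1$ with probability bounded away from zero.

Now run both systems on the same phase path. With probability tending to one, the second queue stays at or above $q_1$ until time $t_1$, and hence at or above the first queue. The update \eqref{rule} is nondecreasing in $(Q,W)$, and repeating it changes nothing. Applying it to both systems at every event of either one shows that $a_2\ge a_1$ with probability tending to one. This is a contradiction.
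\end{IEEEproof}

\section{Conclusions}
For pooled servers with an infinite buffer and observed MMPP phases, queue thresholds can fail to be optimal, and their discounted loss can be of order $\sqrt M$ but no larger. When the rates of leaving a phase are bounded, they lose at most the power of $O(\log M)$ servers, whatever the arrival rates. Such thresholds are obtained by rounding the two switching curves of a convex workload problem. We have not determined whether the logarithm can be replaced by a constant. Hidden phases and the average cost of a finite pool also remain open.

\appendix

\begin{lemma}[Convex jump model]\label{lm1}
Fix $\nu\ge1$, $a_0\ge0$ and finite measures $m_s$ on $\mathbb R$ with finite first moments. Let
\begin{align*}
\cA_af(s,x)={}&\int[f(s,(x+t)^+)-f(s,x)]\,m_s(dt)\\
&+\nu\left[f\big(s,(x+(a_0-a)/\nu)^+\big)-f(s,x)\right]+\cR f(s,x).
\end{align*}
There exist $U\ge0$ and nondecreasing curves $\la_s\le\ua_s$ with properties (i) and (ii), such that $Z=\omega x+ca+(\cA_a-\alpha)U$ satisfies \eqref{Zb} everywhere. Moreover, $U$ is at most the discounted cost of any nonanticipating control of the process $(S,X)$ with generator $\cA_a$, running cost $\omega X+ca$ and start-up cost $K$ per unit increase of $a$.
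\end{lemma}

\begin{IEEEproof}
Let $\Omega_s$ be the total jump rate in phase $s$. Starting from $U=0$, iterate
\[
\Psi=\frac{\omega x+ca+(\cA_a+\Omega_s)U}{\alpha+\Omega_s},\qquad
U(s,x,w)\leftarrow\min_{0\le a\le M}\{K(a-w)^++\Psi(s,x,a)\}.
\]
Minimizers exist also for $M=\infty$, because $c>0$.

Suppose that $U$ satisfies (i). For fixed $t$, the map $(x,a)\mapsto U(s,(x+t-a/\nu)^+,a)$ is convex, since $U$ is convex and nondecreasing in $x$. Its increments in $x$ are nonincreasing in $a$, by convexity and submodularity of $U$. Thus $\Psi$ is convex and submodular. So is $K(a-w)^+$, and partial minimization preserves both properties \cite{topkis}. Monotonicity in $x$ and the Lipschitz constant $\omega/\alpha$ are preserved as well. The bound on differences in $a$ follows from the minimization.

For $M=\infty$, the iteration also preserves
\[
U(s,x+t',a+t)\le U(s,x,a)+(\omega+c)t\qquad(0\le t'\le t).
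\]
Indeed, by monotonicity it suffices to treat $t'=t$. The running costs then differ by $(\omega+c)t$, and after any jump the two backlogs differ by an amount in $[0,t]$. Adding the cost $Kt$ of the extra capacity gives the Lipschitz constant $\omega+c+K$.

The iterates increase, are uniformly Lipschitz and are bounded by the cost of $a\equiv0$. They therefore converge locally uniformly to a fixed point $U$ satisfying (i). Let $\la_s(x)$ and $\ua_s(x)$ be the smallest minimizers of $\Psi+Ka$ and of $\Psi$. They are nondecreasing in $x$ by submodularity \cite{topkis}, and convexity gives (ii). Further, $Z=(\alpha+\Omega_s)(\Psi-U)$ is nonnegative, vanishes between the curves and is nondecreasing in $a$ above $\ua_s(x)$.

For $a<a'$, put $\Gamma=U(\cdot,\cdot,a)-U(\cdot,\cdot,a')$, which takes values in $[0,K(a'-a)]$. Then
\[
Z(s,x,a)-Z(s,x,a')=-c(a'-a)+(\cA_a-\alpha)\Gamma+(\cA_a-\cA_{a'})U(\cdot,\cdot,a'),
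\]
and the last term lies in $[0,P(a'-a)]$. If $a\ge\ua_s(x)$, then $\Gamma$ attains its minimum $0$ at $(s,x)$, so the right side is at least $-c(a'-a)$. If $a'\le\la_s(x)$, then $\Gamma$ attains its maximum there, so the right side is at most $P(a'-a)$. This proves \eqref{Zb}. The last assertion follows from $Z\ge0$, (i) and Dynkin's formula.
\end{IEEEproof}

\begin{lemma}[Workload relaxation]\label{lm2}
There exist $U\ge0$ and nondecreasing curves $\la_s\le\ua_s$ with properties (i)--(iii).
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lm1} with $a_0=0$ and $m_s(dt)=\lambda_se^{-t}\,dt$ on $t>0$, and let $\nu\to\infty$. The functions $U_\nu$ are uniformly Lipschitz, and $U_\nu(s,0,0)\le\omega\max_{s'}\lambda_{s'}/\alpha^2$. By the Arzel\`a--Ascoli and Helly selection theorems, along a subsequence $U_\nu$ converges locally uniformly and both curves converge pointwise. The upper limit curve may be infinite if $M=\infty$. Properties (i) and (ii) pass to the limit $U$.

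Fix $s$ and $a$. At every $x>0$ where $U(s,\cdot,a)$ is differentiable, convexity gives
\[
\nu\,[U_\nu(s,x,a)-U_\nu(s,(x-a/\nu)^+,a)]\to ap(s,x,a).
\]
At $x=0$, the left side is zero. The integral term in $\cA_aU_\nu$ tends to $\lambda_s\bar p$, by dominated convergence and \eqref{expo}. Hence \eqref{Zb} passes to the limit, which proves (iii).
\end{IEEEproof}

\begin{lemma}[Sensitivity to one server]\label{lm3}
Let $a<M$ be an integer with $b=\lambda_s-a>0$. The function $\psi$ in \eqref{psi} satisfies
\[
0\le\psi(s,q,a)-\psi(s,q,a+1)\le\frac{A+2P}{b+\beta}.
\]
\end{lemma}

\begin{IEEEproof}
If $b\le1$, then $\psi(s,q,a+1)=0$ and $0\le\psi(s,q,a)\le P/(b+\beta)$. So let $b>1$.

Extend $\bar p$ by zero to $x<0$. Then $\chi=\E\bar p(s,q-1-N,a)$, where $\Pr(N=j)=(1-r)r^j$. The variable $N$ increases stochastically with $a$, while $\bar p$ is nondecreasing in $x$ and nonincreasing in $a$. The factor $b/(b+\beta)$ also decreases with $a$. This proves the lower bound.

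For the upper bound, let $\Gamma=U(\cdot,\cdot,a)-U(\cdot,\cdot,a+1)$ and $H(x)=\bar p(s,x,a)-\bar p(s,x,a+1)$. Then $H'=H-\partial_x\Gamma$ almost everywhere. By (iii),
\[
P\ge Z(s,x,a)-Z(s,x,a+1)=-c+\lambda_sH-a\,\partial_x\Gamma+p(s,x,a+1)+(\cR-\alpha)\Gamma .
\]
Since $p\ge0$ and $0\le\Gamma\le K$, this gives $bH+aH'\le A$ almost everywhere. At $x=0$, property (iii) gives $\lambda_sH(0)\le A$ in the same way. As $H$ is Lipschitz, it follows that $H\le A/b$ on $[0,\infty)$.

When $a$ increases by one, each weight $(1-r)r^j$ is multiplied by at least $1-1/b$, and so is the factor $b/(b+\beta)$. Therefore
\[
\psi(s,q,a+1)\ge\frac{b}{b+\beta}\left(1-\frac1b\right)^2\left(\chi(s,q,a)-\frac Ab\right)^+\ge\psi(s,q,a)-\frac{A+2P}{b+\beta},
\]
where the last step uses $\chi\le P$.
\end{IEEEproof}

\end{document}
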